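# Near-Linear Homometric Sets in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two vertex sets of a graph are *homometric* if they determine the same multiset of pairwise distances. We prove that every tree on $n$ vertices contains two disjoint homometric sets of size $n/(\log n)^{O(1)}$. The best earlier bound we know of, due to Fulek and Mitrović, has order $\sqrt n$. Since $n/2$ is a trivial upper bound, this determines the extremal function for trees up to a polylogarithmic factor. The construction uses the position and depth coordinates of a path backbone to build small pairs of sets that look identical from the rest of the tree, and then cancels their internal distances exactly. We also improve the bound for haircombs from order $n^{2/3}$ to $n/\log n$, and obtain the asymptotically optimal size $(1/2-o(1))n$ for almost all labelled trees.

## 1 Introduction and Related Work

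Let $G$ be a connected unweighted graph on $n\ge2$ vertices, with shortest-path distance $d$. For a vertex set $A$, put

$$W(A)=\sum_{\{u,v\}\subseteq A,\ u\ne v}z^{d(u,v)}. \tag{1}$$

Sets $A,B$ of equal size are *homometric* if $W(A)=W(B)$. Let $h(G)$ be the largest $k$ such that $G$ has two disjoint homometric sets of size $k$. The problem is to determine how small $h(G)$ can be.

Homometric sets originate in crystallography, and Rosenblatt and Seymour [9] described them algebraically in Euclidean space. Albertson, Pach and Young [1] introduced the graph problem and proved $h(G)=\Omega(\log n/\log\log n)$. Alon [3] improved this to the square of that bound. For graphs of diameter two, a theorem of Bollobás, Kittipassorn, Narayanan and Scott [5] gives $h(G)=n/2-o(n)$.

For trees, Axenovich and Özkahya [4] proved a bound of order $n^{1/3}$. Fulek and Mitrović [7] raised it to $\sqrt{n/2}-O(1)$ by pairing paths that descend from a common vertex. They also obtained order $n^{2/3}$ for *haircombs*, which consist of a spine with pendant paths. These results leave the growth exponent for trees anywhere between $1/2$ and $1$.

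Our starting point comes from a different subject. To multiply quickly by distance kernels on trees, Roy, Samal, Zelich and Choromanski [10] describe each vertex by its position along a path backbone and its depth below it. Interactions between different components then become convolutions, and interactions within a component are corrected separately. We use this decomposition to design inputs on which the convolutions vanish.

We show that the growth exponent is $1$ (Theorem 2). The proof combines (i) an exact identity on six paths attached to a backbone, (ii) a configuration on three paths that absorbs prescribed errors, and (iii) an adaptive choice of scales. We do not decide whether $h(T)=\Omega(n)$ holds for every tree. All proofs are in Appendix A.

## 2 The Construction

Fix a rooted tree $T$ with $n\ge2$ vertices, and write

$$h=h(T),\qquad L=600(1+\ln n).$$

Two disjoint subpaths of equal length are homometric, so **every path of $T$ has at most $2h+1\le3h$ vertices**.

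The *level* of a vertex is its distance from the root. Every vertex counts as its own descendant. A *top subtree* is a subtree containing the root. The *height* of a subtree is the number of vertices on its longest descending path. Deleting the edges from each vertex with at least two children to those children splits a rooted tree into descending paths, called its *chains*. A tree with $\Lambda$ leaves has fewer than $2\Lambda$ chains.

### 2.1 Fields and Backbone Decomposition

A *pair* $(A,B)$ consists of two disjoint vertex sets with $|A|=|B|$. Its *size* is $|A|$. Its *discrepancy* and its *field* are

$$\Delta(A,B)=W(A)-W(B),\qquad \Phi(u)=\sum_{v\in A}z^{d(u,v)}-\sum_{v\in B}z^{d(u,v)}.$$

Thus $\Phi$ is the tree-field integral of $\mathbf 1_A-\mathbf 1_B$ with kernel $z^d$. Exchanging $A$ and $B$ negates both quantities.

**Lemma 1 (Additivity).** *Let $(A_i,B_i)$ be vertex-disjoint pairs, and suppose that the field of each vanishes on the vertices of all the others. Then $\Delta(\bigcup A_i,\bigcup B_i)=\sum_i\Delta(A_i,B_i)$.*

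A *backbone* is a path $P=(p_1,\dots,p_m)$. A vertex $v$ has a nearest backbone vertex $p_{s(v)}$, its *anchor*. We call $s(v)$ its *position* and $y(v)=d(v,p_{s(v)})$ its *depth*. Unless $u,v$ lie in the same component of $T-P$, their path passes through both anchors. Hence, as in [10],

$$d(u,v)=y(u)+|s(u)-s(v)|+y(v). \tag{2}$$

A pair is *balanced* on $P$ if $A$ and $B$ give the same multiset of values $y+s$, and also the same multiset of values $y-s$.

**Lemma 2 (Vanishing fields).**

*(a) Suppose that $A$ and $B$ consist of descendants of $r$ and have the same multiset of levels. Then $\Phi(u)=0$ whenever $u$ is not a descendant of $r$.*

*(b) Suppose that $(A,B)$ is balanced on $P$, and that $u$ shares no component of $T-P$ with a vertex of $A\cup B$. If $s(u)$ is at most all positions in $A\cup B$, or at least all of them, then $\Phi(u)=0$.*

### 2.2 Cancelling Cross Interactions on Six Legs

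A family of *$t$-legs* on $P$ is a family of paths in distinct components of $T-P$, each having one vertex at each depth $1,\dots,t$. Its *span* is the largest difference between their positions.

Two legs with the same anchor form a balanced homometric pair, as used in [7]. Legs with different anchors have no such symmetry. However, three legs with gaps $a,b$ carry balanced pairs whose discrepancy is a multiple of $(1-z^{2a})(1-z^{2b})$. The multiplier can be chosen so that two triples cancel each other.

**Lemma 3 (Six-leg identity).** *Any family of $35$ $t$-legs of span at most $t/4$ carries a balanced homometric pair of size at least $t/15$.*

### 2.3 Backbone Pairs: Decomposition-Dependent Bound

By Lemma 3, if $h$ is small, then long legs must usually be far apart. The subtree to which they are attached must then be large.

> **Theorem 1 (Total height of the remaining components).** *For all top subtrees $S\subseteq U$ of $T$, the heights of the components of $U-S$ sum to at most $L(h+|S|)$.*

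### 2.4 Absorbing the Within-Component Terms

If $|U|$ is much larger than $L(h+|S|)$, Theorem 1 shows that most vertices share their level with other vertices of their component. This supplies large pairs satisfying Lemma 2(a). The next two lemmas give their discrepancies a common factor and cancel multiples of that factor.

Fix an integer $q\ge1$ and let $\varphi=1+z^4+\dots+z^{4q-4}$. A path with $4q$ vertices is *marked positively* by assigning its vertices to the two sets in the order $ABBA\,ABBA\cdots$. It is *marked negatively* by using $BAAB\,BAAB\cdots$. These are repetitions of Prouhet's four-term pattern.

**Lemma 4 (Common factor).** *Take disjoint marked paths with $4q$ vertices each, equally many of each sign. Suppose that the shortest path between any two of them joins an end of one to an end of the other. The resulting pair has discrepancy $(1-z^2)\,\varphi\,(1-z^{4q})\,G$, where*

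$$G=\sum_{\{I,J\}\text{ both positive}}z^{d(I,J)}-\sum_{\{I,J\}\text{ both negative}}z^{d(I,J)}. \tag{3}$$

*The sums run over pairs of distinct marked paths.*

**Lemma 5 (Absorber).** *Take three descending paths with $\ell$ vertices each, starting at distinct vertices of the same level. Let $E\subseteq\{1,\dots,\ell-4q\}$ be a nonempty set of integers of the same parity. These paths carry a pair with equal multisets of levels and discrepancy*

$$-(1-z^2)\,\varphi\sum_{e\in E}z^e .$$

### 2.5 Adaptive Decomposition: Near-Linear Size

Absorbers must be longer than the distances they correct, and there must be enough of them. We find suitable scales by pruning the tree repeatedly.

**Lemma 6 (Adaptive pruning).** *Let $U$ be a top subtree with $m\ge L^{10}h$ vertices. There are a top subtree $U'\subseteq U$ and an integer $2\le s\le m$ such that:*

1. *$m/L^3\le|U'|\le m/(100L)$, and $U'$ has at most $m/s$ leaves;*
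2. *each component of $U-U'$ has fewer than $s$ vertices;*
3. *the heights of these components sum to at most $m/50$.*

A bounded number of pruning steps suffices. We place marked paths in one of the removed layers and absorbers two layers above it.

> **Theorem 2 (Near-linear homometric sets).** *For all sufficiently large $n$, every tree $T$ on $n$ vertices satisfies $h(T)\ge n/L^{304}$. In particular,*
> $$\frac{n}{(\log n)^{O(1)}}\le\min_{|V(T)|=n}h(T)\le\frac n2 .$$

We have not optimized the exponent of $L$.

## 3 Applications

### 3.1 Application 1: Haircombs

For a haircomb, one application of Theorem 1 accounts for every vertex.

**Corollary 1.** *Every haircomb on $n$ vertices satisfies $h(T)=\Omega(n/\log n)$.*

### 3.2 Application 2: Shallow and Random Trees

Let $n_H$ be the number of vertices at which some descending path with more than $H$ vertices starts. When $n_H$ is small, a counting argument can replace the absorbers and uses almost every vertex.

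**Theorem 3 (Asymptotically optimal size).** *For every integer $1\le H\le n$,*

$$h(T)\ge\frac n2-n_H-O\big((nH)^{2/3}(\log n)^{1/3}\big).$$

**Corollary 2.** *Trees of diameter $o(\sqrt{n/\log n})$ satisfy $h(T)=(1/2-o(1))n$. The same holds with probability tending to $1$ for a uniformly random labelled tree.*

## 4 Conclusion

Every tree contains disjoint homometric sets whose size is within a polylogarithmic factor of the trivial upper bound. Whether that factor can be made constant remains open. The proof of Theorem 2 uses Theorem 1 only as a black box, with $600\le L\le n^{o(1)}$. Proving Theorem 1 with a constant in place of $L$ would therefore give a linear bound for all trees.

### AI use statement

This paper was written by an AI system. The earlier bounds on homometric sets are quoted from memory and are not used in the proofs. No proof depends on computation.

## A Deferred Proofs

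### A.1 Fields

**Proof of Lemma 1.** Write $\langle X,Y\rangle=\sum_{u\in X,v\in Y}z^{d(u,v)}$. For $i\ne j$, the $i$th field vanishes on $A_j$ and the $j$th field vanishes on $B_i$. Hence

$$\langle A_i,A_j\rangle=\langle B_i,A_j\rangle=\langle B_i,B_j\rangle ,$$

and all cross terms cancel. ∎

**Proof of Lemma 2.** Let $v\in A\cup B$. In (a), we have $d(u,v)=d(u,r)+d(r,v)$, which depends on $v$ only through its level. In (b), Eq. (2) shows that $d(u,v)$ depends on $v$ only through $y(v)+s(v)$ in the first case, and only through $y(v)-s(v)$ in the second. ∎

### A.2 The Six-Leg Identity

**Proof of Lemma 3.** If two legs share an anchor, take them as $A$ and $B$. Assume from now on that the anchors are distinct, and number the legs by position.

*One triple.* Consider three legs whose positions, after a translation, are $(s_1,s_2,s_3)=(0,a,a+b)$. Set

$$(o_1,o_2,o_3)=(b,\,-a-b,\,a).$$

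Let $X,Y$ be finite sets of integers such that the multiset $X-Y$ is symmetric about $0$. On leg $i$, assign depths as follows:

$$A:\ (X+o_i)\cup(Y-o_i),\qquad B:\ (X-o_i)\cup(Y+o_i).$$

Suppose for now that these four sets are pairwise disjoint subsets of $[1,t]$.

The values $o_i+s_i$ and the values $-o_i+s_i$ both form the multiset $\{b,-b,2a+b\}$. The values $o_i-s_i$ and the values $-o_i-s_i$ both form $\{b,-b,-2a-b\}$. The pair is therefore balanced.

On a single leg, distances within a translate of $X$ or of $Y$ cancel. The remaining distances are $|x-y+2o_i|$ in $A$ and $|x-y-2o_i|$ in $B$, for $x\in X$ and $y\in Y$. They cancel by the symmetry of $X-Y$.

Write $X(z)=\sum_{x\in X}z^x$, and similarly for other sets. By Eq. (2), legs $i<j$ contribute

$$z^{s_j-s_i}\big(z^{o_i+o_j}-z^{-o_i-o_j}\big)\big(X(z)^2-Y(z)^2\big),$$

because the terms containing $X(z)Y(z)$ agree in $A$ and $B$. The three prefactors are $1-z^{2a}$, $1-z^{2b}$ and $z^{2a+2b}-1$. Summing them gives

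$$\Delta=(1-z^{2a})(1-z^{2b})\big(X(z)^2-Y(z)^2\big). \tag{4}$$

*Two triples.* Take a second triple, entirely after the first, with gaps $a',b'$. For a set $Z$ chosen below, use on the first triple

$$X=Z+\{0,a'+b'\},\qquad Y=Z+\{a',b'\}.$$

The multiset $X-Y=(Z-Z)+\{\pm a',\pm b'\}$ is symmetric. Provided that all these sums are distinct, Eq. (4) becomes

$$\Delta=(1-z^{2a})(1-z^{2b})(1-z^{2a'})(1-z^{2b'})\,Z(z)^2 .$$

On the second triple, use the same construction and the same $Z$, with $(a,b)$ and $(a',b')$ interchanged. The discrepancy is the same polynomial. Exchange $A$ and $B$ on the second triple. By Lemmas 1 and 2(b), the union is balanced and homometric.

*Choosing the legs.* Each of the six legs uses the depths $Z+e$ for eight offsets $e$. On the first triple these offsets are $\{0,a',b',a'+b'\}\pm o_i$. Put

$$F_1=\{2a,2b,2a+2b\},\qquad F=F_1\cup\Big\{\tfrac a2,\tfrac b2,\tfrac{a+b}2,\tfrac{|a-b|}2\Big\}.$$

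The eight offsets are distinct on every leg provided that

$$a\ne b,\qquad a',\,b',\,a'+b'\notin F,\qquad |a'-b'|\notin F_1\cup\{0\}.$$

Either legs $1,2,3$ or legs $1,2,4$ have $a\ne b$. Start the second triple at leg $5$. One of the eight legs $6,\dots,13$ gives $a'\notin F$. The remaining conditions exclude at most $7+7+7$ values of $b'$, so one of the $22$ legs $14,\dots,35$ completes the triple.

*Choosing $Z$.* Let $\sigma\le t/4$ be the span. Every offset has absolute value at most $a+b+a'+b'\le\sigma$. At most $6\binom82=168$ positive integers occur as differences of two offsets on the same leg. Choose $Z\subseteq[\sigma+1,t-\sigma]$ greedily in increasing order, avoiding these differences.

Then $|Z|\ge t/338$, and all depths used on a leg are distinct and lie in $[1,t]$. The pair has size $24|Z|\ge t/15$. ∎

### A.3 The Decomposition-Dependent Bound

**Proof of Theorem 1.** Let $N_t$ be the number of components of $U-S$ of height at least $t$. The sum of the heights is $\sum_{t=1}^nN_t$, so it suffices to prove

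$$tN_t\le600(h+|S|). \tag{5}$$

If $N_t\le1$, this follows from the bound on path lengths. Otherwise, call the roots of these $N_t$ components *special*. Let $S'$ be the set of vertices with at least two special descendants. It is a top subtree contained in $S$.

Distinct special vertices lie in distinct components of $T-S'$. In each such component, choose a descending path of $t$ vertices starting at the component's root. Call it a leg, anchored at the parent of that root.

Let $\Lambda$ be the number of leaves of $S'$. Each of them anchors at least two legs, which form a homometric pair of size $t$. Lemmas 1 and 2(a) combine these pairs, so $\Lambda\le h/t$.

Treat each chain of $S'$ as a backbone. Order its legs by position and split them into consecutive groups of $35$, leaving at most $34$ unused. Call a group *short* if its span is at most $t/4$, and *long* otherwise. Different groups span edge-disjoint parts of $S'$, so there are at most $4|S|/t$ long groups.

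Each short group carries a pair from Lemma 3. Its field vanishes on every leg outside the group, by Lemma 2(b). Indeed, a leg of the same chain lies weakly before or weakly after the group. A leg of another chain projects to an end of this chain, because interior vertices of a chain have no other neighbours in $S'$.

Lemma 1 now shows that there are at most $15h/t$ short groups. Consequently,

$$N_t\le68\Lambda+35\cdot\frac{15h+4|S|}{t}\le\frac{593h+140|S|}{t},$$

which proves Eq. (5). ∎

### A.4 Marked Paths and Absorbers

**Proof of Lemma 4.** Contributions within single paths cancel, since the two signs occur equally often. Measured from either end of a positive path, its $A$-vertices have generating polynomial $\alpha=(1+z^3)\varphi$ and its $B$-vertices have $\beta=(z+z^2)\varphi$.

Paths of opposite signs contribute $z^{d(I,J)}(\alpha\beta-\beta\alpha)=0$. Paths of the same sign contribute $\pm z^{d(I,J)}(\alpha^2-\beta^2)$, according to that sign. Finally,

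$$\alpha^2-\beta^2=(1-z^2)(1-z^4)\varphi^2=(1-z^2)\,\varphi\,(1-z^{4q}).\qquad∎$$

**Proof of Lemma 5.** Name the starting vertices $r_1,r_2,r_3$ so that $r_1,r_2$ have the deepest lowest common ancestor. Since the levels are equal, $d(r_1,r_3)=d(r_2,r_3)$. Number each path $0,\dots,\ell-1$ from its top. For $i\ne j$, vertex $x$ of path $i$ and vertex $y$ of path $j$ are at distance $x+y+d(r_i,r_j)$.

Put $X=E+4q-3$ and $Y=\{0,4,\dots,4q-4\}$. The sets $X,X+1,Y,Y+1$ are pairwise disjoint subsets of $[0,\ell-1]$. Assign them as follows.

| | Path 1 | Path 2 | Path 3 |
|---|---|---|---|
| $A$ | $X$ | $Y+1$ | $(X+1)\cup Y$ |
| $B$ | $X+1$ | $Y$ | $X\cup(Y+1)$ |

The multisets of levels agree. Between paths 1 and 2, both sets contribute $z^{d(r_1,r_2)+1}X(z)Y(z)$. Between path 3 and the other two paths, both contribute

$$z^{d(r_1,r_3)}\big(X(z)+zY(z)\big)\big(zX(z)+Y(z)\big).$$

Distances within translates of $X$ or of $Y$ also cancel. Only the mixed distances on path 3 remain. Since $\min X\ge\max Y+2$, they give

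$$\sum_{x\in X,\,y\in Y}\big(z^{x-y+1}-z^{x-y-1}\big)=(z^2-1)\,\varphi\sum_{e\in E}z^e.\qquad∎$$

### A.5 The Near-Linear Bound

**Proof of Lemma 6.** For $s\le m$, let $U[s]$ be the top subtree of vertices with at least $s$ descendants in $U$. It has at most $m/s$ leaves. If $s>m/2$, it is a path and has at most $3h$ vertices.

There is therefore a least power of two $s\le m$ with $|U[s]|\le m/(100L)$, and $s\ge2$. Set $U'=U[s]$. Property 2 is immediate. Property 3 follows from Theorem 1, since $L(h+|U'|)\le m/50$.

A vertex with two children in $U[s/2]$ belongs to $U'$. The components of $U[s/2]-U'$ are thus descending paths, whose heights equal their sizes. By Theorem 1 and the minimality of $s$,

$$\frac m{100L}<|U[s/2]|\le|U'|+L(h+|U'|).$$

Since $Lh\le m/(200L)$, this gives $|U'|\ge m/(400L^2)\ge m/L^3$. ∎

**Proof of Theorem 2.** Suppose that $n$ is large and $h<n/L^{304}$. Apply Lemma 6 repeatedly to obtain

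$$T=U_0\supseteq U_1\supseteq\dots\supseteq U_{98},$$

with parameter $s_i$ at the step from $U_i$ to $U_{i+1}$. Every step is permitted, because

$$m_i:=|U_i|\ge n/L^{3i}\ge L^{10}h. \tag{6}$$

Call the components of $U_i-U_{i+1}$ the *$i$-components*. For fixed $i$, their roots have pairwise disjoint sets of descendants in $T$, and none of these descendants lies in $U_{i+1}$.

*Step 1: cutting the layers into segments.* For $1\le i\le97$, put $w_i=\lceil s_{i-1}/L^4\rceil$. Take the part of each chain of $U_i$ that lies outside $U_{i+1}$, and cut it just above every level divisible by $w_i$. The pieces with exactly $w_i$ vertices are the *$i$-segments*.

The tree $U_i$ has at most $L^3m_i/s_{i-1}$ leaves, and each chain loses at most $2(w_i-1)$ vertices to incomplete pieces. The segments therefore miss at most

$$m_{i+1}+4m_i/L\le m_i/50$$

vertices of $U_i$.

Put two segments in the same *class* if they lie in the same $i$-component and start at the same level. By property 3 of Lemma 6, there are at most $m_i/(50w_i)$ classes. Classes with at most two segments thus cover at most $m_i/25$ vertices, and the other classes cover at least $3m_i/4$. This has two consequences.

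- **(P1)** Segments within classes can be matched into *twins* covering at least $m_i/2$ vertices in total.
- **(P2)** At least $m_i/(2s_i)$ of the $i$-components contain three segments of one class.

*Step 2: choosing a layer.* In each component from (P2), take two segments of one class as a homometric pair. Lemmas 1 and 2(a) give $h\ge w_im_i/(2s_i)$. By Eq. (6),

$$s_i\ge L^5s_{i-1}\qquad(1\le i\le97). \tag{7}$$

The $32$ ratios $s_{i+2}/s_{i-1}$ with $i=2,5,\dots,95$ have product at most $n$. Fix one such $i$ for which

$$s_{i+2}/s_{i-1}\le n^{1/32}. \tag{8}$$

Eq. (7) gives $w_i\ge L$ and $w_{i+2}\ge Ls_i$.

*Step 3: reserving absorbers.* Let $Q$ be the number of $(i+2)$-components containing three segments of one class. The tree $U_{i+3}$ has at most $m_{i+2}/s_{i+2}$ leaves, and its paths have at most $3h$ vertices. Hence

$$Q\ge\frac{m_{i+2}}{2s_{i+2}}\ge\frac{m_{i+3}}{6h}\ge\frac{L^{10}}6. \tag{9}$$

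Split these components into two families, each with at least $Q/3$ members. Their roots lie in $U_{i+1}$. Each $i$-component is therefore either entirely below one of these roots or has no vertex below any of them.

One family has at most half of the twins from (P1) below its roots. Reserve this family for absorbers and discard the twins below it. Let $N$ be the number of $i$-segments in the remaining twins. Then

$$m_i/4\le Nw_i\le n. \tag{10}$$

*Step 4: marking the twins.* Put $q=\lfloor w_i/8\rfloor$. For each remaining pair of twins, choose a shift in $\{0,\dots,4q-1\}$. In both twins take the subpath of $4q$ vertices that starts this far below the top. Mark one subpath positively and the other negatively.

Interior vertices of a segment have degree two in $U_i$, so Lemma 4 applies within each $i$-component $R$. Let $G_R$ be its polynomial from Eq. (3). We may also exchange $A$ and $B$ throughout $R$, and we record this choice by $\varepsilon_R=\pm1$.

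Within each $R$, the multisets of levels of $A$ and $B$ agree. By Lemmas 1 and 2(a), the total discrepancy is

$$(1-z^2)\,\varphi\,(1-z^{4q})\,G,\qquad G=\sum_R\varepsilon_RG_R. \tag{11}$$

All exponents of $G$ lie in $[1,s_i]$. Since $2q\ge w_i/5$, the resulting pair has size $2qN\ge m_i/20$.

*Step 5: bounding the coefficients.* We choose the shifts and signs so that every coefficient of $G$ has absolute value at most $Q/24$. Recall that $L=n^{o(1)}$ and that every $m_j=n^{1-o(1)}$.

**Case $N<n^{1/6}$.** Take all $\varepsilon_R=1$ and choose the shifts independently and uniformly. Each term of $G$ involves two different pairs of twins. Any two such pairs produce at most two terms, one of each sign. The exponent of a term is a constant plus or minus each of the two shifts involved.

If two terms do not involve the same two pairs of twins, some shift occurs in exactly one of them. Their exponents then agree with probability at most $1/(4q)$. There are fewer than $N^4<n^{2/3}$ pairs of terms, while Eq. (10) gives $q\ge n^{5/6-o(1)}$.

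Some choice therefore avoids all these coincidences. Every coefficient then has absolute value at most $1$, which suffices by Eq. (9).

**Case $N\ge n^{1/6}$.** Take all shifts equal to zero and choose the signs independently and uniformly. Let $K_R$ be the number of marked paths in $R$. By Eqs. (7) and (8),

$$K_R\le K:=s_i/w_i\le n^{1/32+o(1)}.$$

Each coefficient of $G_R$ has absolute value at most $K_R^2$, and $\sum_RK_R^4\le NK^3$. Hoeffding's inequality [8] states that

$$\Pr\Big(\Big|\sum_R\varepsilon_Rc_R\Big|>\Gamma\Big)\le2\exp\Big(-\frac{\Gamma^2}{2\sum_Rc_R^2}\Big).$$

A union bound over at most $n$ coefficients gives signs for which all coefficients have absolute value at most

$$\Gamma=\sqrt{2NK^3\ln(4n)}\le N^{1/2}n^{3/64+o(1)}.$$

On the other hand, $N\le n/w_i\le L^4n/s_{i-1}$. Eqs. (8) and (9) thus give $Q\ge Nn^{-1/32-o(1)}$. Therefore

$$Q/\Gamma\ge n^{1/12-5/64-o(1)}=n^{1/192-o(1)},$$

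which exceeds $24$ for large $n$.

*Step 6: exact cancellation.* The polynomial $(1-z^{4q})G$ has integer coefficients of absolute value at most $Q/12$, and its exponents lie in $[1,s_i+4q]$. Separate its terms by the sign of the coefficient and the parity of the exponent, and then split each part into polynomials with coefficients $0$ and $1$. This writes it as a sum of at most $Q/3$ polynomials $\pm\sum_{e\in E}z^e$, with each $E$ nonempty and of a single parity.

Since $s_i+8q\le2s_i\le w_{i+2}$, Lemma 5 applies to each $E$ in its own reserved component. Exchange the two sets when the sign is negative. The discrepancies of these absorbers sum to the negative of Eq. (11).

By Lemma 2(a), the field of each absorber vanishes on the other absorbers. It also vanishes on all marked paths, because the twins below it were discarded. The field of each $i$-component vanishes on the absorbers, which lie in $U_{i+1}$.

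Lemma 1 now shows that the union of all these pairs is homometric. Its size is at least $m_i/20>h$, a contradiction. ∎

### A.6 Applications

**Proof of Corollary 1.** Root the haircomb at an end of its spine $S$. The components of $T-S$ are descending paths, and $|S|\le3h$. Theorem 1 gives $n\le3h+4Lh$. ∎

**Proof of Theorem 3.** Fix an integer $1\le r\le n$. We first form clusters with at most two boundary vertices, a standard device [6].

Repeatedly take a deepest vertex with at least $r$ remaining descendants, put it in a set $X$, and remove its descendants. Add the root to $X$ and close $X$ under lowest common ancestors. Then $|X|\le4n/r$. Each component of $T-X$ has fewer than $r$ vertices, one neighbour in $X$ above it, and at most one below it.

Each component with two neighbours forms a cluster, and there are at most $|X|$ of these. Pack the components having the same single neighbour into clusters of fewer than $2r$ vertices, so that all but at most one cluster per neighbour have at least $r$ vertices. There are at most $9n/r$ clusters in total.

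Let $p,p'$ be the neighbours of a cluster $R$, possibly equal. For every $u\notin R$, one of $p,p'$ lies on all paths from $u$ to $R$. Form a bipartite multigraph with one edge for each $v\in R$, joining the left node $d(p,v)$ to the right node $d(p',v)$.

Remove cycles until a forest remains, assigning the edges of each cycle alternately to $A_R$ and $B_R$. The field of $(A_R,B_R)$ vanishes at $p$ and $p'$, and hence everywhere outside $R$.

The values $d(p,v)$ are all attained along one path in $R$, and likewise for $p'$. Any path has at most $2H$ vertices not counted by $n_H$, since it is a union of two descending paths. Each side of the multigraph therefore has at most $2H+n_H(R)$ nodes, where $n_H(R)$ is the contribution of $R$ to $n_H$. The remaining forest has at most $4H+2n_H(R)$ edges.

Any sum of discrepancies of distinct clusters has degree less than $2r$ and coefficients in $[-n^2,n^2]$. Among more than $2r\log_2(2n^2+1)$ clusters, two different subfamilies must have the same sum. Remove their common members and exchange $A_R,B_R$ in one subfamily. This gives a nonempty family with total discrepancy zero.

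Set that family aside and repeat until only $O(r\log n)$ clusters remain. By Lemma 1, the families set aside form a homometric pair. It uses all but

$$2n_H+O\big(nH/r+r^2\log n\big)$$

vertices. Taking $r=\lceil(nH/\ln n)^{1/3}\rceil$ proves the theorem. ∎

**Proof of Corollary 2.** For the first claim, take $H$ to be the diameter plus one, so that $n_H=0$.

For the second, choose the root uniformly at random. By Aldous [2], the subtree of descendants of a uniformly chosen vertex converges in distribution to the Galton–Watson tree with Poisson$(1)$ offspring, which is almost surely finite. Hence

$$\lim_{H\to\infty}\limsup_{n\to\infty}\mathbb E[n_H]/n=0.$$

Theorem 3 and Markov's inequality show that $h(T)/n\to1/2$ in probability. ∎
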